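\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\tp}{\tilde p}
\newcommand{\tl}{\tilde\ell}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A primal-dual linesearch with the optimal tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual linesearch of Malitsky and Pock accepts a step by a local
test with a tolerance $\delta<1$. We extend its convergence theorem to all
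$\delta<2/\sqrt3$, and this constant is optimal. The only change in the
method is that a decrease of the step size also shortens the previous move,
which costs no prox-operators and no matrix-vector products. The whole
sequence converges weakly in Hilbert spaces, with no continuity assumption
and no upper bound on the steps, and the ergodic gap is $O(1/N)$. The
original method is a special case. We also show that some change is
necessary: the original iterates can be unbounded for $\delta=1.13$.
Finally, for steps that increase only finitely often, we find the exact
tolerance for every extrapolation parameter greater than $1/2$.
\end{abstract}

\bigskip

This paper is about how large a step a linesearch may accept in the
primal-dual algorithm (PDA) of Chambolle and Pock \cite{CP}. For fixed steps
$\tau,\sigma$ and an operator of norm $L$, the classical condition
$\tau\sigma L^2<1$ has been relaxed to $\tau\sigma L^2<4/3$, which is sharp;
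see \cite{HMXY,LY,MCJH}. Banert, Upadhyaya and Giselsson \cite{BUG} proved
weak convergence under the sharp condition $\tau\sigma L^2<4/(1+2\vartheta)$
for every extrapolation parameter $\vartheta>1/2$. Smaller $\vartheta$ are
treated in \cite{U}. These results use fixed steps and a global bound on the
operator.

The primal-dual algorithm with linesearch (PDAL) of Malitsky and Pock
\cite{MP} needs neither. It tests the inequality
$\tau\sigma L^2\le\delta^2$ only along the latest dual increment, and its
steps may grow again after backtracking. The main theorem of \cite{MP} is
stated in finite dimensions for $\delta<1$. It says that the iterates are
bounded and that their cluster points are solutions. Convergence of the whole
sequence is obtained if, in addition, the primal function is continuous on
its domain and the steps are bounded from above.

Later work has carried this linesearch to nonbilinear couplings \cite{HA},
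to locally smooth terms \cite{LTSP}, and to golden ratio schemes, which use
convex combinations in place of extrapolation \cite{CYZ,LLLW}. Other
iterations avoid backtracking altogether \cite{LL,JSYR}. The closest result
to ours is due to Chang and Liu \cite{CL}. They predict the step from the
same local quotient and allow $\delta^2<1/\vartheta$ for
$\vartheta>(\sqrt5-1)/2$. Their steps must eventually be nonincreasing, and
for the standard value $\vartheta=1$ their condition is again $\delta<1$. To
our knowledge, no linesearch for PDA has been shown to reach the sharp
fixed-step bound.

We give such a linesearch. It keeps the test and the growth rule of PDAL and
converges for every $\delta^2<4/3$. The difficulty is that for $\delta>1$ an
iteration may move away from the solutions. With a fixed step, the next
iteration compensates for this, but after a strong decrease of the step it
cannot. We therefore take back a part of the previous move, at most one
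third, whenever the step decreases. An example shows that PDAL can diverge
without this correction. A separate argument removes both additional
assumptions of \cite{MP}, also for the original method. Finally, for steps
that are eventually nonincreasing, we obtain the exact range
$\delta^2<4/(1+2\vartheta)$ for all $\vartheta>1/2$. It is strictly larger
than the range in \cite{CL}, and it allows $\delta^2$ arbitrarily close
to~$2$.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ls} contains
the algorithm, the convergence theorem and the ergodic rate. The examples of
divergence are in Section~\ref{sec:sharp}, and general extrapolation is the
subject of Section~\ref{sec:general}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $X$ and $Y$ are real Hilbert spaces and the problem is
\begin{equation}\label{saddle}
 \min_{x\in X}\max_{y\in Y}\ \lr{Kx,y}+g(x)-f^*(y).
\end{equation}
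We assume that
\begin{itemize}
\item $K\colon X\to Y$ is linear and bounded, with $L=\n K>0$;
\item $g$ and $f^*$ are proper, convex and lower semicontinuous;
\item a saddle point exists.
\end{itemize}
For a reference point $(\hx,\hy)\in\dom g\times\dom f^*$ define the convex
functions
\[
 P(x)=g(x)-g(\hx)+\lr{K^*\hy,x-\hx},\qquad
 D(y)=f^*(y)-f^*(\hy)-\lr{K\hx,y-\hy},
\]
and the gap $\mathcal G_{\hx,\hy}(x,y)=P(x)+D(y)$. If $(\hx,\hy)$ is a saddle
point, then $P,D\ge0$. In that case $\hx$ minimizes $g+\lr{K^*\hy,\cdot}$, so
$P$ depends on the saddle point only through $K^*\hy$.

We use two standard facts \cite[Proposition 20.38 and Lemma 2.47]{BC}. First,
the saddle points are the zeros of the maximally monotone operator
\[
 \mathcal A(x,y)=(\partial g(x)+K^*y)\times(\partial f^*(y)-Kx).
\]
Hence, if $v^k\in\mathcal A(z^k)$ and $v^k\to0$, then every weak cluster
point of $(z^k)$ is a saddle point. The second fact is Opial's lemma: if a
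nonempty set $S$ contains all weak cluster points of $(z^k)$ and $\n{z^k-z}$
converges for each $z\in S$, then $(z^k)$ converges weakly to a point of $S$.

We write $\varphi=(1+\sqrt5)/2$ and $[\,\cdot\,]_+$ for the positive part.

\section{Linesearch}\label{sec:ls}
Algorithm~\ref{alg} has one more parameter than PDAL, denoted by $\rho$. It
is the smallest fraction of a move that is kept.

\begin{algorithm}[!ht]
\caption{\textit{Primal-dual linesearch with shortened moves}}\label{alg}
\textbf{Initialization:} Take $x^0\in\dom g$, $\ty^1\in\dom f^*$,
$\tau_0,\beta>0$, $\mu\in(0,1)$, $\theta_0\in(0,\varphi]$, and
\[
 \rho\in[\tfrac23,1],\qquad 0<\delta<\sqrt{2-\rho}.
\]
\textbf{Main iteration} ($k\ge1$):

1. Compute
\[
 \tx^k=\prox_{\tau_{k-1}g}(x^{k-1}-\tau_{k-1}K^*\ty^k),\qquad
 \tp^k=(x^{k-1}-\tx^k)/\tau_{k-1}.
\]
2. Pick a trial step
$\tau_k\in[\tau_{k-1},\tau_{k-1}\sqrt{1+\theta_{k-1}}]$.

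\quad 2.a. Put $\theta_k=\tau_k/\tau_{k-1}$ and
$t_k=\min\{1,\max\{\theta_k,\rho\}\}$, except that $t_1=1$. Compute
\begin{align*}
 (x^k,y^k,p^k)&=t_k(\tx^k,\ty^k,\tp^k)+(1-t_k)(x^{k-1},y^{k-1},p^{k-1}),\\
 \bar x^k&=x^k-\tau_kp^k,\\
 \ty^{k+1}&=\prox_{\beta\tau_kf^*}(y^k+\beta\tau_kK\bar x^k).
\end{align*}
\quad 2.b. Accept $\tau_k$ if
\begin{equation}\label{test}
 \sqrt\beta\,\tau_k\n{K^*\ty^{k+1}-K^*y^k}\le\delta\n{\ty^{k+1}-y^k}.
\end{equation}
\qquad If not, replace $\tau_k$ by $\mu\tau_k$ and return to 2.a.
\end{algorithm}

For $\rho=1$ we have $t_k\equiv1$ and
$\bar x^k=x^k+\theta_k(x^k-x^{k-1})$, so the method is PDAL with its full
range $\delta<1$. An arbitrary starting point of PDAL is covered by
discarding the first iteration. For $\rho=2/3$ every $\delta<2/\sqrt3$ is
allowed. For any $\rho$, no move is shortened unless $\tau_k<\tau_{k-1}$.

\begin{remark}
The vectors $Kx^k$, $Kp^k$ and $K\bar x^k$ are linear combinations of
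$K\tx^k$, $Kx^{k-1}$ and $Kp^{k-1}$. Likewise, $K^*y^k$ is a combination of
$K^*\ty^k$ and $K^*y^{k-1}$. Thus, as in PDAL, we evaluate $K$ and the
prox-operator of $g$ once per iteration, and $K^*$ and the prox-operator of
$f^*$ once per trial.
\end{remark}

\begin{lemma}\label{lem:steps}
Let $\tau_{\min}=\min\{\tau_0,\mu\delta/(\sqrt\beta L)\}$. The linesearch
terminates, and for all $k$
\[
 \tau_k\ge t_{k+1}\tau_k\ge\tau_{\min},\qquad \theta_k\le\varphi .
\]
\end{lemma}
\begin{proof}
We argue as in \cite[Lemma 1]{MP}. A rejected step exceeds
$\delta/(\sqrt\beta L)$. This gives termination and, by induction,
$\tau_k\ge\tau_{\min}$. Next, $t_{k+1}\tau_k\ge\min\{\tau_k,\tau_{k+1}\}$.
Finally, $\theta_k\le\sqrt{1+\theta_{k-1}}$ and $\sqrt{1+\varphi}=\varphi$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
The sequence $(x^k,y^k)$ generated by Algorithm~\ref{alg} converges weakly to
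a saddle point of \eqref{saddle}.
\end{theorem}

We do not assume that $g|_{\dom g}$ is continuous or that $(\tau_k)$ is
bounded. Hence the case $\rho=1$ already strengthens \cite[Theorem 1]{MP}.

The proof needs some notation and two lemmas. Replacing $y$, $K$, $f^*$ by
$y/\sqrt\beta$, $\sqrt\beta K$, $f^*(\sqrt\beta\,\cdot)$, we assume $\beta=1$
in all proofs. Put
\[
 a_k=x^k-\tx^{k+1},\quad b_k=\tau_kp^k,\quad d_k=\ty^{k+1}-y^k,\quad
 w_k=\tau_kK^*d_k,\quad \eta_k=a_k-b_k-w_k.
\]
Then \eqref{test} reads $\n{w_k}\le\delta\n{d_k}$. When $k$ is fixed, we omit
the index $k$ on these vectors and on the numbers $B_k^\pm,\pi_k$ below, and
we abbreviate
\[
 \tau=\tau_k,\qquad q=\theta_{k+1},\qquad t=t_{k+1},\qquad\alpha=1-t .
\]
Note that $\alpha\le\min\{\frac13,[1-q]_+\}$ and $b_{k+1}=q(ta+\alpha b)$.

Fix a reference point, not necessarily a saddle point. Let $P_k=P(x^k)$ and
$E_k=\n{x^k-\hx}^2+\n{y^k-\hy}^2$, and define $\tilde E_k$ in the same way
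from $(\tx^k,\ty^k)$. The two proximal steps mean that
\begin{equation}\label{incl}
 \tilde u^k:=\tp^k-K^*(\ty^k-\hy)\in\partial P(\tx^k),\qquad
 K(\bar x^k-\hx)-d_k/\tau_k\in\partial D(\ty^{k+1}).
\end{equation}
No subgradient is available at the averaged point $x^k$, so we work with
averaged affine minorants of $P$:
\[
 \tl_k(x)=P(\tx^k)+\lr{\tilde u^k,x-\tx^k},\qquad
 \ell_k=t_k\tl_k+(1-t_k)\ell_{k-1}.
\]
The slope of $\ell_k$ is $u^k=p^k-K^*(y^k-\hy)$, and
$\tau(\tilde u^{k+1}-u^k)=\eta$. As in the fixed-step analysis of \cite{BUG},
both subgradient inequalities between consecutive points matter. Their slacks
are
\[
 B_k^+=\tau_k(P-\ell_k)(\tx^{k+1})\ge0,\qquad
 B_k^-=\tau_k(P-\tl_{k+1})(x^k)\ge0 .
\]
Directly from the definitions,
\begin{gather}
 B^++B^-=-\lr{\eta,a}+\tau(P-\ell_k)(x^k),\quad\text{so}\quad
 \pi_k:=[-\lr{\eta,a}]_+\le B^++B^-,\label{Bsum}\\
 \tau\tl_{k+1}(\tx^{k+1}-sa)=\tau[(1+s)P(\tx^{k+1})-sP_k]+sB^-
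 \qquad(s\in\R).\label{line}
\end{gather}
Finally, let $R_1=\tau_1\theta_1P_0$, $c_1=e_1=0$, and
\begin{equation}\label{rec}
\begin{gathered}
 R_{k+1}=q^2\bigl[(1-\alpha\theta_k)\tau P_k+\alpha R_k\bigr],\qquad
 c_{k+1}=tq^2B^-,\\
 e_{k+1}=\alpha q\bigl[e_k+t\pi+tq\n\eta(\n a+\n b)\bigr].
\end{gathered}
\end{equation}
Clearly $c_k,e_k\ge0$. Since $\alpha\theta_k\le\varphi/3<1$, each $R_k$ is a
combination of $P_0,\dots,P_{k-1}$ with nonnegative coefficients.

\begin{lemma}\label{lem:minor}
For all $k\ge1$ and $\lambda\in[0,1]$,
\[
 \tau_k\ell_k(x^k-\lambda b_k)\ge
 \tau_k(1+\lambda\theta_k)P_k-\lambda R_k+\lambda c_k-e_k .
\]
\end{lemma}
\begin{proof}
The case $k=1$ follows from \eqref{line} at index $0$ with
$s=\lambda\theta_1$. Assume the claim for $k$. Let $s=\lambda q$,
$\xi_0=x^k-sb$ and $\xi_1=\tx^{k+1}-sa$. Then
$x^{k+1}-\lambda b_{k+1}=\alpha\xi_0+t\xi_1$, and
\[
 \tau\ell_{k+1}(\alpha\xi_0+t\xi_1)
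 =\alpha\tau\ell_k(\xi_0)+t\tau\tl_{k+1}(\xi_1)+\alpha t\lr{\eta,a+s(a-b)} .
\]
If $\alpha>0$, then $s\le q<1$, so the induction hypothesis applies to the
first term. We use \eqref{line} for the second term. The inner product is at
least $-\pi-q\n\eta(\n a+\n b)$. After dropping $\alpha sc_k\ge0$, we get the
lower bound
\[
 \tau(1+s)\bigl[\alpha P_k+tP(\tx^{k+1})\bigr]
 -s\bigl[(1-\alpha\theta_k)\tau P_k+\alpha R_k\bigr]+stB^--e_{k+1}/q .
\]
The first bracket is at least $P_{k+1}$ by convexity. Multiplication by $q$
gives the claim for $k+1$.
\end{proof}

Our energy is
\[
 V_k=E_k+2R_k+2e_k-\tfrac43c_k-\tfrac12\n{b_k}^2 .
\]
The two negative terms are the compensation that iteration $k$ still has to
provide. We also set
\begin{equation}\label{Omega}
\begin{aligned}
 \Omega_k&=t\tau(1+\theta_k)P_k+\alpha R_k-R_{k+1}\\
 &=(\gamma_k+\alpha\theta_kq^2)\tau P_k+\alpha(1-q^2)R_k,
 \qquad \gamma_k:=t(1+\theta_k)-q^2 .
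\end{aligned}
\end{equation}
Here $\gamma_k\ge0$. Indeed, $t\ge q$ if $q<1$, while $t=1$ and
$q^2\le1+\theta_k$ otherwise. Also $\alpha(1-q^2)\ge\alpha^2$.

\begin{lemma}\label{lem:energy}
There is $C>0$, depending only on $\rho$ and $\delta$, such that for all
$k\ge1$
\begin{gather}
 V_{k+1}+2\Omega_k+2t_{k+1}\tau_kD(\ty^{k+1})
 +C(\n{b_k}^2+\n{d_k}^2+\n{\eta_k}^2)\le V_k,\label{descent}\\
 V_k\ge\tfrac43\tau_k\bigl[(1+\theta_k)P_k+D(\ty^{k+1})\bigr]+\tfrac23R_k .
 \label{lower}
\end{gather}
\end{lemma}
\begin{proof}
We start from the basic estimate of \cite{MP}, but keep its remainders. By
\eqref{incl} and $P(\hx)=D(\hy)=0$,
\begin{align*}
 \tau P(\tx^{k+1})&\le\lr{a-\tau K^*(\ty^{k+1}-\hy),\tx^{k+1}-\hx},\\
 \tau D(\ty^{k+1})&\le\lr{\tau K(\bar x^k-\hx)-d,\ty^{k+1}-\hy}.
\end{align*}
Since $\tau K^*(\ty^{k+1}-\hy)=b+w-\tau u^k$, twice their sum is
\[
 2\tau P(\tx^{k+1})+2\tau D(\ty^{k+1})\le
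 E_k-\tilde E_{k+1}-\n a^2-\n d^2+2\lr{b+w-\tau u^k,\bar x^k-\tx^{k+1}} .
\]
Now use $\lr{u^k,\bar x^k-\tx^{k+1}}=\ell_k(\bar x^k)-\ell_k(\tx^{k+1})$ and
$2\lr{b+w,a}-\n a^2=\n{b+w}^2-\n\eta^2$. This gives
\begin{multline}\label{basic}
 \tilde E_{k+1}+2\tau\ell_k(\bar x^k)+2\tau D(\ty^{k+1})+2B^++\n d^2+\n\eta^2\\
 \le E_k+\n{b+w}^2-2\lr{b+w,x^k-\bar x^k}.
\end{multline}
As $x^k-\bar x^k=b$, the right-hand side equals $E_k+\n w^2-\n b^2$. We
combine \eqref{basic} with Lemma~\ref{lem:minor} for $\lambda=1$ and with the
identity $E_{k+1}=\alpha E_k+t\tilde E_{k+1}-\alpha t(\n a^2+\n d^2)$:
\begin{multline}\label{step}
 E_k-E_{k+1}\ge2t\bigl[\tau(1+\theta_k)P_k-R_k+c_k-e_k+\tau D(\ty^{k+1})\bigr]\\
 +t\bigl[(1+\alpha)\n d^2-\n w^2+\n\eta^2+\alpha\n a^2+\n b^2+2B^+\bigr].
\end{multline}
This computation is valid for any weight $t\in[0,1]$, if $E_{k+1}$ denotes
the squared distance from the corresponding average to the reference point.
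Take $t=2/3$ and use $\n w^2\le\frac43\n d^2$. Since a squared distance is
nonnegative, \eqref{lower} follows.

Return to $t=t_{k+1}$. By \eqref{step}, \eqref{rec}, $2t\ge4/3$ and
$\alpha q\le\alpha$, we have
$V_k-V_{k+1}\ge2\Omega_k+2t\tau D(\ty^{k+1})+tT$, where
\begin{align*}
 T={}&(1+\alpha)\n d^2-\n w^2+\n\eta^2+\alpha\n a^2
 +\Bigl(1-\frac1{2t}\Bigr)\n b^2+\frac{q^2}{2t}\n{ta+\alpha b}^2\\
 &+2B^++\tfrac43q^2B^--2\alpha q\pi-2\alpha q^2\n\eta(\n a+\n b).
\end{align*}
It remains to bound $T$ from below by a multiple of
$\n b^2+\n d^2+\n\eta^2$.

\emph{Case 1: $q\le\rho$.} Here $1+\alpha=2-\rho$ and
$\alpha q^2\le\alpha(1-\alpha)^2\le4/27$. As $\pi\le\n\eta\n a$, the last two
terms of $T$ have total size at most
\[
 4\alpha q\n\eta\n a+2\alpha q^2\n\eta\n b
 \le\alpha\n a^2+5\alpha q^2\n\eta^2+\alpha q^2\n b^2 .
\]
Hence
$T\ge(2-\rho-\delta^2)\n d^2+\frac7{27}\n\eta^2+(\frac14-\frac4{27})\n b^2$.

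\emph{Case 2: $q>\rho$.} If $q>1$, then $\alpha=0$ and replacing $q$ by $1$
does not increase $T$. So we may assume $q=t$. Let
$\kappa=(1-3\alpha)/4\ge0$. We use the following estimates:
\begin{align*}
 (1+\alpha)\n d^2-\n w^2&\ge(1-\tfrac34\delta^2)\n d^2-\kappa\n w^2,\\
 \n w^2&\le2\n b^2+2\n a^2+2\n\eta^2+4\pi-\n{2b+w}^2,\\
 \tfrac t2\n{ta+\alpha b}^2
 &\ge\tfrac{1-4\alpha}2\n a^2-\tfrac{\alpha(1-2\alpha)}2\n b^2,\\
 1-\tfrac1{2t}&\ge\tfrac12-\tfrac{\alpha(1+2\alpha)}2,\\
 2B^++\tfrac43t^2B^-&\ge\tfrac43t^2\pi .
\end{align*}
The first comes from the test. The second is the parallelogram law for $b$
and $b+w=a-\eta$. The third follows from
$\n{ta+\alpha b}^2\ge(1-2\alpha)(t\n a^2-\alpha\n b^2)$, the fourth from
$1/t\le1+2\alpha$, and the fifth from \eqref{Bsum}. Together they yield
\begin{multline*}
 T\ge(1-\tfrac34\delta^2)\n d^2+\kappa\n{2b+w}^2+\tfrac12\n\eta^2
 +\tfrac\alpha2(\n a^2+\n b^2)\\
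 +\tfrac13(1-5\alpha+10\alpha^2)\pi-2\alpha t^2\n\eta(\n a+\n b).
\end{multline*}
The coefficient of $\pi$ is positive. Moreover,
\[
 2\alpha t^2\n\eta(\n a+\n b)\le
 \tfrac\alpha2\n a^2+\tfrac\alpha3\n b^2+5\alpha t^4\n\eta^2,
 \qquad 5\alpha t^4\le(\tfrac45)^4<\tfrac5{12}.
\]
Therefore
\[
 T\ge(1-\tfrac34\delta^2)\n d^2+\tfrac1{12}\n\eta^2
 +\kappa\n{2b+w}^2+\tfrac\alpha6\n b^2 .
\]
Since $4\kappa+3\alpha=1$, $\n w\le\delta\n d$ and $\delta^2<4/3$, this is
the required bound, uniformly in $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let the reference point be any saddle point. Then $R_k,\Omega_k\ge0$, and
$V_k\ge0$ by \eqref{lower}. Summing \eqref{descent}, we see that $\Omega_k$,
$b_k$, $d_k$ and $\eta_k$ tend to zero. So do $w_k$, $a_k$ and $\pi_k$. By
\eqref{rec}, $e_{k+1}\le\frac13e_k+o(1)$, and thus $e_k\to0$. From
\eqref{Bsum} and Lemma~\ref{lem:minor} with $\lambda=0$ we get
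$B_k^-\le\pi_k+e_k$, and thus $c_k\to0$. Consequently,
\begin{equation}\label{limit}
 E_k+2R_k\quad\text{converges for every saddle point }(\hx,\hy).
\end{equation}
In particular, $z^k=(x^k,y^k)$ and $R_k$ are bounded. By \eqref{incl},
\begin{equation}\label{resid}
 \bigl(a_k/\tau_k,\ K(\bar x^k-\tx^{k+1})-d_k/\tau_k\bigr)
 \in\mathcal A(\tx^{k+1},\ty^{k+1}).
\end{equation}
The left-hand side tends to zero because $\tau_k\ge\tau_{\min}$. Hence all
weak cluster points of $(z^k)$ are saddle points.

Opial's lemma does not apply yet, since $R_k$ depends on $K^*\hy$. We show
that $K^*y^k$ converges weakly. To this end we split the indices according to
the set $\mathcal N=\{k:\gamma_k\ge1/5\}$.

For $k\in\mathcal N$, \eqref{Omega} gives $\tau_kP_k\le5\Omega_k$. For every
$k$ it gives $((1-t_{k+1})R_k)^2\le\Omega_kR_k\to0$. By \eqref{rec},
\begin{equation}\label{Rzero}
 R_{k+1}\to0\qquad\text{as }k\to\infty,\ k\in\mathcal N .
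\end{equation}

Outside $\mathcal N$ the steps grow geometrically. If $k\notin\mathcal N$,
then $\theta_{k+1}^2>\frac23-\frac15$, so $\theta_{k+1}>\frac23$. If also
$k+1\notin\mathcal N$, then $\theta_{k+2}^2>\frac53t_{k+2}-\frac15>t_{k+2}$.
This is impossible for $\theta_{k+2}\le1$. Hence $t_{k+2}=1$ and
$\theta_{k+2}>\sqrt{22/15}>6/5$. So, whenever $m,\dots,n-1\notin\mathcal N$,
\begin{equation}\label{gap}
 \n{K^*y^n-K^*y^m}\le\sum_{j=m}^{n-1}\frac{\n{w_j}}{\tau_j}
 \le\frac7{\tau_{\min}}\sup_{j\ge m}\n{w_j}.
\end{equation}

If $\mathcal N$ is finite, \eqref{gap} shows that $(K^*y^k)$ is a Cauchy
sequence. If $\mathcal N$ is infinite, then $(z^{k+1})_{k\in\mathcal N}$
converges weakly to some $(x^*,y^*)$ by \eqref{limit}, \eqref{Rzero} and
Opial's lemma. Given $n$, apply \eqref{gap} with the largest $m\le n$ such
that $m-1\in\mathcal N$. This yields $K^*y^n\rightharpoonup K^*y^*$.

In both cases all weak cluster points $(\hx,\hy)$ have the same $K^*\hy$.
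They therefore define the same function $P$ and the same sequence $(R_k)$.
For two such points $z,z'$, \eqref{limit} shows that
$\n{z^k-z}^2-\n{z^k-z'}^2$ converges. Then $\lr{z^k,z-z'}$ converges, so
$\lr{z,z-z'}=\lr{z',z-z'}$ and $z=z'$.
\end{proof}

The ergodic estimate of \cite[Theorem 2]{MP} also extends to the larger
tolerance. We state it for an arbitrary reference point.

\begin{theorem}[ergodic convergence]\label{th:erg}
For $N\ge1$ let $\lambda_k=t_{k+1}\tau_k$ if $k<N$, and
$\lambda_N=\frac23\tau_N$. Put $s_N=\tau_1\theta_1+\sum_{k=1}^N\lambda_k$ and
\[
 X^N=\frac{\tau_1\theta_1x^0+\sum_{k=1}^N\lambda_k\bar x^k}{s_N},\qquad
 Y^N=\frac{\tau_1\theta_1y^1+\sum_{k=1}^N\lambda_k\ty^{k+1}}{s_N}.
\]
Then $s_N\ge(N-\frac13)\tau_{\min}$, and for all
$(\hx,\hy)\in\dom g\times\dom f^*$
\[
 \mathcal G_{\hx,\hy}(X^N,Y^N)\le\frac1{s_N}\Bigl(\frac12\n{x^1-\hx}^2
 +\frac1{2\beta}\n{y^1-\hy}^2+\tau_1\theta_1\mathcal G_{\hx,\hy}(x^0,y^1)\Bigr).
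\]
\end{theorem}
\begin{proof}
The bound on $s_N$ follows from Lemma~\ref{lem:steps}. In this proof, define
$\Omega_N$ by the first line of \eqref{Omega} with $t=2/3$ and $R_{N+1}=0$.
Adding \eqref{descent} for $k<N$ and \eqref{lower} for $k=N$, we obtain
\begin{equation}\label{sum}
 \sum_{k=1}^N\bigl(\Omega_k+\lambda_kD(\ty^{k+1})\bigr)
 \le\tfrac12V_1\le\tfrac12E_1+\tau_1\theta_1P(x^0).
\end{equation}
The sum $\sum\Omega_k$ is a combination of $P(x^0),\dots,P(x^N)$ with
nonnegative weights that depend only on the steps. To find their total mass
and barycenter, evaluate the same combination for an affine function $A$ in
place of $P$. Since $x^{k+1}+\tau_kp^{k+1}=x^k+\alpha b_k$, induction in
\eqref{rec} then gives, for $k\le N$,
\[
 R_k=\tau_k\theta_kA(x^k+\tau_{k-1}p^k)
 =\tau_k(1+\theta_k)A(x^k)-\tau_kA(\bar x^k).
\]
Thus $\Omega_k=\lambda_kA(\bar x^k)+R_k-R_{k+1}$, and the sum equals
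$s_NA(X^N)$. The mass is therefore $s_N$ and the barycenter is $X^N$. For the
convex function $P$, Jensen's inequality gives $\sum\Omega_k\ge s_NP(X^N)$.
Now add $\tau_1\theta_1D(y^1)$ to both sides of \eqref{sum} and apply
Jensen's inequality to $D$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
The constant $2/\sqrt3$ is optimal by the known fixed-step example
\cite{HMXY,BUG}. Let $X=Y=\R$, $K=1$, $g=f^*=0$ and $\beta=1$. If
$\delta\ge2/\sqrt3$, the constant step $\tau=2/\sqrt3$ is always accepted,
and for any $\rho$ the method has the cycle
\begin{equation}\label{cycle}
 x^k=(-1)^k,\qquad y^k=-2(-1)^k/\tau .
\end{equation}

Next we show that one cannot simply raise the tolerance of PDAL to this
value. Note that $\varphi^{1/4}\approx1.128$ and $2/\sqrt3\approx1.155$.

\begin{theorem}\label{th:div}
Let $\delta>\varphi^{1/4}$, $\mu\in(0,1)$ and $\beta=1$. There are a problem
\eqref{saddle} with $X=Y=\ell^2$ that has a saddle point, initial data, and
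admissible trial steps for which the iterates of PDAL (that is, $t_k\equiv1$)
are unbounded.
\end{theorem}
\begin{proof}
We use functions $\mathcal L(x,y)=\lr{Kx,y}+\lr{c,x}-\lr{c',y}$ with
$c,c'\ge0$, under the constraints $x,y\ge0$. The origin is a saddle point,
and PDAL reads
\[
 y^{k+1}=[y^k+\tau_k(K\bar x^k-c')]_+,\qquad
 x^{k+1}=[x^k-\tau_k(K^*y^{k+1}+c)]_+ .
\]
We first build a block on $\R^3\times\R^3$ in which PDAL goes from
$x=(1,0,0)$, $y=0$ to $x=(0,0,r)$, $y=0$ with $r>1$. Then we chain copies of
it. Subscripts on $x$, $y$, $d$ now denote coordinates.

Fix $\max\{\varphi^{1/4},\mu\delta\}<m'<m<\delta$ and let
\[
 \mathcal B(x,y)=\omega x_1y_1+x_2h(y)-\varepsilon(x_3+\nu)\lr{v,y},\qquad
 h(y)=m(\zeta-y_1)+\frac m\nu y_2-\frac{m'}{\nu^2}y_3 .
\]
The parameters are chosen in the order $\omega,\zeta,\nu,v,\varepsilon$. The
numbers $\omega,\nu,\varepsilon$ are small, and $\nu$ is a power of $\mu$.
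Constants in $O(\cdot)$ may depend on the parameters chosen earlier. In the
first three phases we set $\varepsilon=0$.

\emph{Phase 1: growth.} Start with $x=(1,0,0)$, $y=0$ and $\theta=1$. Make
$n$ maximal increases of the step, with the initial step chosen so that the
last one equals $1$. The ratios $\theta$ increase from $\sqrt2$ towards
$\varphi$. We describe the limit $n\to\infty$, in which the steps are
$\dots,\varphi^{-2},\varphi^{-1},1$. With $s=\omega\tau$, and as long as
$\bar x_2=0$, an iteration acts by
\begin{equation}\label{rot}
 y_1^+=y_1+s(x_1-sy_1),\qquad x_1^+=x_1-sy_1^+ .
\end{equation}
It lowers $x_1^2+y_1^2$ by $(1-s^2)(y_1^+-y_1)^2+s^2y_1^2$. The steps are
summable, so $y_1=O(\omega)$, $x_1=1+O(\omega^2)$ and
$y_1^+-y_1=s(1+O(\omega^2))$. Let $\zeta$ be $\omega^3$ plus the value of
$y_1$ before the last step. Then $x_2$ stays zero until the last primal
update. Only $y_1$ moves in the dual, so all steps are accepted once
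$\omega^2+m^2<\delta^2$. Since $\sum_{j\ge0}\varphi^{-2j}=\varphi$, the phase
ends with
\[
 x_1^2+y_1^2=1-\varphi\omega^2+O(\omega^4),\qquad
 x_2=\xi:=m\omega+O(\omega^3),\qquad y_2=y_3=0 .
\]
From now on the trial step always equals the previous step.

\emph{Phase 2: two decreases.} For $\tau\in\{1,\mu,\dots,\nu\}$ we have
$\bar x_2=(1+\tau)\xi$. The dual increment $d$ satisfies
\[
 d=\bigl(O(\tau),\ m\tau(1+\tau)\xi/\nu,\ 0\bigr),\qquad
 \frac{\tau\n{K^*d}}{\n d}=\frac{m\tau}\nu(1+O(\nu)).
\]
As $m<\delta<m/\mu$, the accepted step is $\nu$. It gives $y_2=m(1+\nu)\xi$
and $x_2=[(1-m^2)\xi+O(\nu)]_+=0$.

In the next iteration let $\tau=\nu\theta$ with
$\theta\in\{1,\mu,\dots,\nu\}$. Now $\bar x_2=-\theta\xi$, and
\[
 d=\bigl(O(\nu\theta),\ -m\theta^2\xi,\ m'\theta^2\xi/\nu\bigr),\qquad
 \frac{\tau\n{K^*d}}{\n d}=\frac{m'\theta}\nu(1+O(\nu)).
\]
Hence the accepted step is $\nu^2$. After it, $y_2=m\xi+O(\nu)$,
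$y_3=m'\nu\xi$, and $h(y)=(m^2-m'^2)\xi/\nu+O(1)>0$ for all $y_1\in[0,2]$.
The pair $(x_1,y_1)$ has moved by $O(\nu)$ in this phase.

\emph{Phase 3: from $x_1$ to $y_1$.} Since $\nu^2\n K=m'+O(\nu)<\delta$, the
step remains $\nu^2$. Now $x_2=0$, and $y_2,y_3$ are constant. The map
\eqref{rot} is a rotation by $s=\omega\nu^2$ up to $O(s^2)$. After $O(1/s)$
iterations $x_1$ reaches zero and the method comes to rest. Meanwhile
$x_1^2+y_1^2$ changes by $O(s)$, and $\bar x_1\ge-O(s)>-\nu/2$. The rest point
is $x=0$, $y=y^*$, where all coordinates of $y^*$ are positive and
\[
 \n{y^*}^2=1+(m^4-\varphi)\omega^2+O(\omega^4)+O(\nu).
\]
Since $m^4>\varphi$, we can fix $\omega$, then $\nu$, and a number
$\Lambda>1$ with $\Lambda+\nu<\n{y^*}<2$.

\emph{Phase 4: from $y$ to $x_3$.} Let $v=y^*/\n{y^*}$ and $\varepsilon>0$.
This changes the first three phases by $O(\varepsilon)$. Afterwards $y$ moves
parallel to $v$, within $O(\varepsilon)$ of the segment $[0,y^*]$. We still
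have $x_1=0$. We also have $x_2=0$, because $h$ is affine and positive at
both ends of the segment. The pair $(-x_3-\nu,\lr{v,y})$ obeys \eqref{rot}
with $s=\varepsilon\nu^2$ until a coordinate of $y$ vanishes. At that moment
$y=O(\varepsilon)$, and the other coordinates vanish after $O(1)$ more
iterations. For small $\varepsilon$ the method thus comes to rest at
\begin{equation}\label{end}
 y=0,\qquad x_1=x_2=0,\qquad
 x_3=\sqrt{\n{y^*}^2+\nu^2}-\nu+O(\varepsilon)\in(\Lambda,2).
\end{equation}
We end the run with two idle iterations.

\emph{Stability.} For given steps the iterates depend continuously on the
data. In Phase~1 the dependence on the initial values is uniform in $n$,
because the steps, read backwards, are bounded by $2^{-j/2}$. The decisions
of the linesearch in Phase~2 are strict inequalities. In the other phases
they follow from a strict bound on $K^*$ restricted to the dual coordinates
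that move. The zeros used in Phase~1 and in \eqref{end} are positive parts of
strictly negative numbers. The only exception is $x_1$, which vanishes in
this way in Phase~3 and cannot increase afterwards. Hence the decisions, the
bound $\bar x_1>-\nu/2$, the zeros in \eqref{end} and the inclusion
$x_3\in(\Lambda,2)$ persist for all large finite $n$, and under small changes
of the initial $x_1,y_1,x_3$. For fixed $n$ they also persist if $x_3$ is
coupled to further variables by a term with sufficiently small coefficients.

\emph{The chain.} Let
\[
 \mathcal L=\sum_{i\ge1}\chi_ir_i^2\,\mathcal B(x^{(i)}/r_i,y^{(i)}/r_i),
 \qquad x_3^{(i)}\equiv x_1^{(i+1)},\qquad r_1=\chi_1=1 .
\]
The factor $r_i$ rescales the iterates of block $i$, and $1/\chi_i$ rescales
its steps. Suppose that, for the sum of the first $i$ terms, PDAL comes to
rest after $N_i$ iterations with $x_3^{(i)}$ as its only nonzero variable.
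Call its value $r_{i+1}\in(\Lambda r_i,2r_i)$. Continue with $n$ maximal
increases, and let $1/\chi_{i+1}$ be the step reached.

As $n\to\infty$ we have $\chi_{i+1}\to0$. So for large $n$ the new term
changes no decision in the first $N_i$ iterations, and block $i+1$ then
starts arbitrarily close to its initial state. It runs through the four
phases. The older variables stay at zero meanwhile, because
$\bar x_3^{(i)}>-\nu r_{i+1}/2>-\nu r_i$. This continues the induction.

At each stage take $n$ so large that the coefficients of the series are
summable and that each tail stays within the stability margin of the
preceding partial sum. Then $K$ is bounded, $c,c'\in\ell^2$, and for every
$i$ the iterate after $N_i$ iterations has norm greater than $\Lambda^i$.
\end{proof}

\begin{remark}
The partial sums are finite linear programs. On them PDAL starts at distance
$1$ from a saddle point and moves to a distance greater than $\Lambda^i$ from
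it. So for $\delta>\varphi^{1/4}$ this distance has no problem-independent
bound even in finite dimensions.
\end{remark}

\section{A more general extrapolation}\label{sec:general}
The example above increases the step infinitely often. If this is excluded,
no shortening is needed, and we can treat every extrapolation parameter
$\vartheta>1/2$. Consider Algorithm~\ref{alg} with $t_k\equiv1$, an arbitrary
tolerance $\delta>0$, and
\begin{equation}\label{extra}
 \bar x^k=x^k+\vartheta\theta_k(x^k-x^{k-1}).
\end{equation}
The next theorem does not follow from \cite{BUG}, because the accepted steps
may violate the global condition on $\tau\sigma L^2$.

\begin{theorem}\label{th:general}
Let $\vartheta>1/2$ and $\delta^2<4/(1+2\vartheta)$. Suppose that the trial
step equals $\tau_{k-1}$ for all large $k$. Then the method with
\eqref{extra} converges weakly to a saddle point. The statement is false for
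every $\delta$ with $\delta^2\ge4/(1+2\vartheta)$.
\end{theorem}
\begin{proof}
The last claim follows from \eqref{cycle} with $\tau^2=4/(1+2\vartheta)$, as
in \cite{BUG}.

Since $\tau_k\ge\tau_{\min}$, only finitely many trials are rejected. So we
may assume $\tau_k\equiv\tau$, and then $b_{k+1}=a_k$. Fix a saddle point and
write $r=b+w=a-\eta$. Inequality \eqref{basic} holds for any $\bar x^k$. Here
$x^k-\bar x^k=\vartheta b$, and
\[
 \n r^2-2\vartheta\lr{r,b}=\tfrac12\n r^2-\tfrac12\n b^2
 +\tfrac{1+2\vartheta}4\n w^2-\tfrac{2\vartheta-1}4\n{2b+w}^2 .
\]
Define
\begin{align*}
 U_k&=E_k+2\vartheta\tau P_{k-1}-\tfrac12\n b^2-B_{k-1}^-,\\
 F_k&=E_{k+1}-\tfrac12\n r^2+\n\eta^2,\\
 Q_k&=\n d^2-\tfrac{1+2\vartheta}4\n w^2+\tfrac{2\vartheta-1}4\n{2b+w}^2 .
\end{align*}
The test gives $Q_k\ge C(\n b^2+\n d^2)$ for some $C>0$. From \eqref{basic},
\eqref{line} and $2\vartheta\ge1$ we obtain
\[
 F_k+2(1+\vartheta)\tau P_k+2B_k^++Q_k\le U_k .
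\]
By \eqref{Bsum}, $\frac12\n r^2=\frac12\n a^2+\frac12\n\eta^2+B_k^++B_k^-$.
Hence
\begin{equation}\label{U}
 F_k\le U_k,\qquad U_{k+1}+\tfrac12\n\eta^2+2\tau P_k+Q_k\le U_k .
\end{equation}

The main point is to prove $U_k\ge0$ from the local test alone. Write
$x=x^k-\hx$, $y=y^k-\hy$, and let
\[
 Z_k=\tfrac34\n x^2+\tfrac12\n y^2+\tfrac35\lr{b,x}.
\]
Since $\delta^2<2$, we have
$\frac12\n y^2+\frac12\n{y+d}^2\ge\frac14\n d^2\ge\frac18\n w^2$. Also
$\frac18\n w^2-\frac35\lr{w,x}\ge-\frac{18}{25}\n x^2$. Together with
$\n{x-a}^2+\n{a-r}^2\ge\frac12\n{x-r}^2$, these bounds give
\[
 Z_k+\tfrac35F_k\ge\bigl(\tfrac34+\tfrac3{10}-\tfrac{18}{25}\bigr)\n x^2\ge0 .
\]
The same two bounds and $b=a-\eta-w$ give
\begin{align*}
 Z_k+F_k+\tfrac3{10}\n\eta^2-Z_{k+1}
 &\ge\tfrac3{100}\n x^2+\tfrac14\n{x-a}^2+\tfrac1{10}\n a^2
 +\lr{\eta,a-\tfrac35x}+\tfrac45\n\eta^2\\
 &\ge\tfrac1{400}\bigl(67\n x^2-50\lr{x,a}+15\n a^2\bigr)\ge0,
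\end{align*}
where we minimized over $\eta$. By \eqref{U}, the sequence
$Z_k'=Z_k+\frac35U_k$ therefore satisfies $0\le Z_{k+1}'\le Z_k'+U_k$. As
$(U_k)$ is nonincreasing, it can never be negative.

Now \eqref{U} shows that $b_k$, $d_k$, $\eta_k$ and $P_k$ tend to zero, and
so does $B_k^-\le\n{\eta_k}\n{a_k}$. Thus $E_k$ converges for every saddle
point. All weak cluster points are saddle points by \eqref{resid}, and
Opial's lemma completes the proof.
\end{proof}

\section{Conclusion}
The local test of PDAL supports the whole range $\delta^2<4/3$ known for
fixed steps, provided that a decrease of the step also shortens the previous
move. The iterates then converge weakly whenever a saddle point exists. The
constant cannot be raised, and the shortening cannot simply be omitted. Two
questions are left open. One is the exact tolerance of unmodified PDAL with
arbitrary admissible trial steps, which by Theorems~\ref{th:main}
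and~\ref{th:div} lies in $[1,\varphi^{1/4}]$. The other is to find a
correction that extends Theorem~\ref{th:general} to steps that increase
infinitely often when $\vartheta\ne1$.

\end{document}
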